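# A Quasi-Polynomial Approximation Scheme for Traveling Salesman Problems with Node Invariant Failures in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

A tour through $n$ nodes must be chosen before it is known which nodes will be present, and the absent ones are then skipped. The Probabilistic Traveling Salesman Problem (PTSP) asks for a tour of minimum expected length. We study it under Jaillet's node invariant laws: subsets of equal size are equally likely, but the number of present nodes has an arbitrary distribution, so that failures may be strongly correlated. We show that, for every fixed $\varepsilon>0$, a tour within a factor $1+\varepsilon$ of the optimum can be found in randomized quasi-polynomial time in any metric of fixed doubling dimension, and in particular in the Euclidean plane. The law is part of the input. The same holds for every objective in which the distance between two nodes is weighted by a nonnegative, nonincreasing function of the number of steps from one to the other along the tour. We then extend the result to nodes that never fail (provided at least two of the other nodes are always present), to nodes with polynomially bounded numbers of customers, and to the best randomized tour when the law is unknown.

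## 1. INTRODUCTION

In a priori optimization, one solution is prepared for all instances of a problem and is adapted to each instance by a simple rule [6]. The approach began with the PTSP, for which Jaillet [13] obtained the expected length of a given tour under any node invariant law. In [14] he studied paths and trees under the same laws, with the aim of identifying cases that can be solved efficiently. For laws with a bounded number of failures, he proposed an auxiliary network whose nodes record short stretches of the route. He suggested that this could lead to good heuristics for the PTSP when failures are rare. The network is exponentially large in the number of failures, so the question of how well one can optimize under a general law remained.

For the deterministic problem, approximation schemes are known in Euclidean spaces [1, 15] and in doubling metrics [4, 20]. Some geometric assumption is needed, since the general metric problem is APX-hard [16]. Published guarantees for the PTSP are much weaker. When nodes fail independently, constant factors are known in all metrics [12, 18], and the best that we know of is 3.1 [7]. For arbitrary laws, a factor $O(\log n)$ can be achieved [17] (see also [10] for explicit lists of scenarios). We know of no published approximation scheme for the node invariant PTSP, even in the plane.

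In this paper, we give such a scheme for every metric of fixed doubling dimension. It is randomized, runs in quasi-polynomial time, and assumes nothing about the distribution of the number of failures. Section 2 shows that the objective can be replaced by one with few relevant scales. Section 3 builds an auxiliary problem, solves it, and derives the main result (Theorem 1) and three generalizations. Section 4 discusses what remains open.

## 2. THE PROBABILISTIC TRAVELING SALESMAN PROBLEM

### 2.1. Introduction

When $k$ nodes are present, the arcs actually traveled typically join nodes about $n/k$ places apart in the a priori tour. A node invariant law may weight all values of $k$, so that one order has to serve at many scales at once. This is an obstacle to the method of [1], which cuts and reconnects the tour where it often crosses a boundary. A reconnection that is cheap when most nodes are present can be expensive when few are.

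We never reconnect the tour. Instead, we halve it recursively and describe each interval by a short *label*, which plays the role of the recorded stretches of [14]. Within a given region of the space, only polylogarithmically many labels need to be distinguished. Intervals with equal labels are interchangeable, so a dynamic program can simply count them.

Several ingredients come from earlier work. Random hierarchical decompositions with portals are due to [1, 20]. Counting partial solutions by rounded type is used in [9] for capacitated routing and in [5] for clustering. The comparison of weights through quadratic forms is that of spectral sparsification [19], and the functions in the proof of Lemma 2 are of the kind used in Assouad's embedding [3].

### 2.2. Notation and Assumptions

$V$ is a set of $n\ge3$ nodes with a symmetric distance $d$ satisfying the triangle inequality. Distinct nodes may be at distance zero. The diameter $\Delta$ is assumed positive. The *doubling dimension* is at most $\kappa$, i.e., every ball is covered by $2^\kappa$ balls of half its radius. Subsets of a normed space of fixed dimension have bounded doubling dimension.

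An *$s$-net* of a set is a maximal subset whose mutual distances exceed $s$. For $R\ge s$, a ball of radius $R$ contains at most $(2R/s)^{O(\kappa)}$ points of an $s$-net.

Until Section 3.4, every node may fail. We are given the distribution of the number $W$ of present nodes. Given $W=k$, all subsets of size $k$ are equally likely. A tour is written $\tau=(v_0,\dots,v_{n-1})$, with indices taken modulo $n$, and $L_\tau$ is the length of the tour that it induces on the present nodes.

**Problem PTSP.** Given $(V,d)$ and the distribution of $W$, find a tour $\tau$ minimizing $E[L_\tau]$.

Throughout, $\varepsilon$ is a sufficiently small power of $1/2$. The letter $C$ denotes constants that depend only on $\varepsilon$ and $\kappa$ and may change from line to line. The constants in $O(\cdot)$ are absolute. *Quasi-polynomial time* means $\exp((\log n)^{C})$ arithmetic operations.

### 2.3. The Expected Length of a Given Tour

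Put $A_r=\sum_i d(v_i,v_{i+r})$. The arc $(v_i,v_{i+r})$ is traveled exactly when its ends are present and the $r-1$ nodes between them are absent. As in [13], this gives $E[L_\tau]=F_g(\tau)$, where

$$F_g(\tau)=\sum_{r=1}^{n-1}g_rA_r,\qquad g_r=\sum_{k\ge2}\Pr(W=k)\binom{n-1-r}{k-2}\Big/\binom nk .\tag{1}$$

We shall use only the fact that $g_1\ge g_2\ge\dots\ge g_{n-1}\ge0$, and we may assume $g_1>0$. With $g_n=0$, summation by parts gives

$$F_g=\sum_{m=1}^{n-1}a_mH_m,\qquad H_m=\frac1m\sum_{r=1}^mA_r,\qquad a_m=m(g_m-g_{m+1})\ge0.\tag{2}$$

**Lemma 1.** *For every tour, every $r\ge0$, and every $1\le m<n$, we have $A_r\le3\lceil r/m\rceil H_m$.*

*Proof.* The triangle inequality gives $A_r\le A_s+A_{|r-s|}$. If $r\le m$, average this over $s=1,\dots,m$. Each value of $|r-s|$ occurs at most twice, so $A_r\le3H_m$. The general case follows by subadditivity. ∎

In particular, $\Delta\le A_1\le3H_m$, and $H_k\le3H_m$ for $k\le m$.

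### 2.4. Reducing the Number of Scales

For nonnegative weights $g$, define $\hat g(\xi)=\sum_rg_r(1-\cos r\xi)$.

**Lemma 2.** *There is $\delta=\delta(\varepsilon,\kappa)>0$ with the following property. If $g$ and $g'$ are nonnegative and $|\hat g-\hat g'|\le\delta\hat g$ on $[0,\pi]$, then $|F_g(\tau)-F_{g'}(\tau)|\le\varepsilon F_g(\tau)$ for every tour $\tau$.*

*Proof.* For $f:V\to\mathbb R$, let $Q_g(f)=\sum_rg_r\sum_i(f(v_i)-f(v_{i+r}))^2$. By Parseval's identity on $\mathbb Z_n$, this is a combination of values of $\hat g$ with nonnegative coefficients that do not depend on $g$. Hence

$$|Q_g(f)-Q_{g'}(f)|\le\delta\,Q_g(f).\tag{3}$$

We now approximate $d$ by a signed sum of squares. Let $\gamma=\varepsilon/100$, and let $R$ range over the integer powers of 2. The functions $\psi_R(t)=\min\{R,(t-R)_+\}$ sum to $t$ for $t\ge0$.

Fix $R$ and a $\gamma R$-net $X$ of $V$. For $u\in V$, let $f(u)$ be the probability vector on $X$ whose entry $f_x(u)$ is proportional to $(2\gamma R-d(u,x))_+$. The normalizing sum is at least $\gamma R$, and at most $C$ entries are nonzero. Hence $z=f(u)-f(v)$ satisfies

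$$\|z\|^2\le C\min\{1,d(u,v)^2/R^2\}.$$

Let $M_R$ be the symmetric matrix with entries $(R-\psi_R(d(x,y)))/2$, for $x,y\in X$. An entry vanishes when $d(x,y)\ge2R$, so each row has at most $C$ nonzero entries and $\|M_R\|\le CR$. The entries of $z$ sum to zero. Also, $\psi_R(d(x,y))=0$ when $x$ and $y$ both lie in the support of $f(u)$, or both in that of $f(v)$. Therefore

$$z^TM_Rz=\sum_{x,y}f_x(u)f_y(v)\,\psi_R(d(x,y)).$$

This differs from $\psi_R(d(u,v))$ by at most $4\gamma R$, and both quantities vanish when $R\ge2d(u,v)$.

Sum over $R$ and diagonalize each $M_R$. We obtain real numbers $\mu_l$ and functions $\phi_l:V\to\mathbb R$ such that, for all $u$ and $v$,

$$\Big|d(u,v)-\sum_l\mu_l(\phi_l(u)-\phi_l(v))^2\Big|\le16\gamma\,d(u,v),$$

$$\sum_l|\mu_l|(\phi_l(u)-\phi_l(v))^2\le C\sum_RR\min\{1,d(u,v)^2/R^2\}\le C\,d(u,v).$$

Applying (3) to each $\phi_l$ gives $|F_g-F_{g'}|\le16\gamma(F_g+F_{g'})+C\delta F_g$. The lemma follows with $\delta=\varepsilon/(4C)$. ∎

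**Lemma 3.** *There is a constant $K=K(\varepsilon,\kappa)$ for which one can compute, in polynomial time, integers $1\le m_1<\dots<m_J<n$ of the form $\lceil(1+\varepsilon)^i\rceil$ and weights $b_j>0$ such that:*

1. *The objective $F'=\sum_jb_jH_{m_j}$ satisfies $|F'-F_g|=O(\varepsilon)F_g$ for every tour.*
2. *The tails $B_j=\sum_{k\ge j}b_k$ satisfy $B_{j+K}\le\varepsilon^2B_j$ for all $j$.*

*Proof.* If $m\le m'\le(1+\varepsilon)m$, Lemma 1 gives $(1-\varepsilon)H_m\le H_{m'}\le(1+6\varepsilon)H_m$. We may thus move each weight in (2) down to the nearest index of the stated form. Assume that this has been done.

Let $T(m)=\sum_{k\ge m}a_k$, and let $\sigma>0$ be small. First select the largest $m$ with $a_m>0$. Having selected $m$, select the largest $m'<m$ with $T(m')>(1+\sigma)T(m)$, as long as one exists. Move every weight $a_k$ up to the first selected index that is at least $k$. This defines the $m_j$, the $b_j$, and weights $g'$ with $F'=F_{g'}$.

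For each $m$, the weight moved from indices below $m$ to indices at least $m$ is at most $\sigma T(m)$. In particular, $T(m_j)\le B_j\le(1+\sigma)T(m_j)$. It follows that $B_{j+K}\le(1+\sigma)^{1-K}B_j$, which gives the second assertion once $\sigma$ is fixed.

Now fix $\xi\in(0,\pi]$, and put

$$q_m=\frac1m\sum_{r=1}^m(1-\cos r\xi),\qquad u_m=\min\{1,m^2\xi^2\}.$$

Then $\hat g(\xi)=\sum_m a_mq_m$ and $\hat g'(\xi)=\sum_j b_jq_{m_j}$. We have

$$|q_m-1|\le\frac{\pi}{m\xi},\qquad|q_m-q_{m-1}|\le\frac{2u_m}m,\qquad u_m=O(q_m).$$

The first bound comes from summing a geometric series. The second holds because $0\le1-\cos r\xi\le2u_m$ for $r\le m$. The third follows from the first if $m\xi\ge2\pi$. Otherwise it follows from $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$, applied to the terms with $r\le\max\{1,m/2\}$.

Let $m_0=\lceil1/(\sigma\xi)\rceil$. Replacing $q_m$ by $q_{m_0}$ for all $m>m_0$ changes both $\hat g(\xi)$ and $\hat g'(\xi)$ by $O(\sigma)T(m_0+1)$, which is $O(\sigma)\hat g(\xi)$. After this replacement, the two sums differ by at most

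$$\sum_{m=2}^{m_0}\sigma T(m)\frac{2u_m}m\le2\sigma\sum_ka_k\sum_{m\le\min\{k,m_0\}}\frac{u_m}m=O\Big(\sigma\log\frac1\sigma\Big)\sum_ka_ku_k .$$

Thus $|\hat g-\hat g'|=O(\sigma\log(1/\sigma))\,\hat g$. Choose $\sigma$ small enough for Lemma 2 to apply. ∎

Write $G_j=H_{m_j}$ and $\bar b_j=b_{j+K}+b_{j+2K}+\cdots$. We shall need the inequality

$$\sum_j\bar b_jG_j\le6\varepsilon^2F'.\tag{4}$$

To see it, note that $\sum_{k\ge j}\bar b_k=B_{j+K}+B_{j+2K}+\dots\le2\varepsilon^2B_j$. The sequence $G_j^*=\max_{k\le j}G_k$ is nondecreasing, and $G_j\le G_j^*\le3G_j$. Summation by parts gives $\sum_j\bar b_jG_j^*\le2\varepsilon^2\sum_j b_jG_j^*$, and (4) follows.

## 3. THE APPROXIMATION SCHEME

### 3.1. An Auxiliary Labeling Problem

**Intervals.** Let $h^*=\lceil\log_2n\rceil$. The set of positions $\{0,\dots,n-1\}$ is the *root* interval, of height $h^*$. An interval of height $h\ge1$ is divided into two consecutive halves, as equal as possible and with the larger first. The nonempty halves are its children, of height $h-1$.

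The intervals of height $h$ have at most two different sizes, both between $2^{h-1}$ and $2^h$. The *shape* of an interval is its height together with its size. Its *parts* are its descendants of height $\max\{0,h-\log_2(2/\varepsilon^2)\}$. A *leaf*, i.e., an interval of height 0, is its own only part. Each part of any other interval is a union of one or two parts of one child.

**Pieces and units.** For each scale $j$, put

$$t_j=\min\{h^*,\lceil\log_2(m_j/\varepsilon)\rceil\},\qquad s_j=\begin{cases}0&\text{if }j\le K,\\ t_{j-K}&\text{if }j>K.\end{cases}$$

The intervals of height $t_j$ are the *$j$-pieces*, and those of height $s_j$ are the *$j$-units*. A $j$-piece has size less than $2m_j/\varepsilon$, and its parts have size at most $\max\{1,\varepsilon m_j\}$. If $t_j<h^*$, every $j$-piece has size at least $m_j/(2\varepsilon)$.

Scale $j$ is *active* at the heights $h$ with $s_j\le h\le t_j$. At most $C$ scales are active at any height $h$. Indeed, those with $t_j>h$ are distinct modulo $K$, and the form of the $m_j$ allows only $O(\varepsilon^{-2})$ scales with $t_j=h$.

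**Labels.** Let $\ell$ be a large constant, and let $Z$ be a large constant multiple of $h^*+1$. Both are fixed in the proof of Lemma 5. The label of an interval $I$ of height $h$ consists of its shape and the following data:

- Two points $\varphi(I)$ and $\lambda(I)$ of $V$.
- For each active $j$, a list of points $x_{j,0}(I),\dots,x_{j,\ell}(I)$ of $V$.
- For each active $j$, each index $\alpha\in\{0,\dots,\ell\}$, and each part $P$ of $I$, a *count* $\nu_{j,\alpha}(P)$, which is a multiple of $2^h/Z$ in $[0,2^{h+1}]$.
- For each $j$ such that $I$ is a $j$-unit, a chosen index $\alpha_j(I)$.

The counts and chosen indices form the *tag*. A label thus has at most $C$ points and one of $(\log n)^C$ tags. A *labeling* is a tour together with labels for all intervals, subject to two rules:

- If $I$ is a $j$-unit, then $\nu_{j,\alpha_j(I)}(P)\ge|P|$ for each part $P$ of $I$.
- If $s_j<h\le t_j$, then $\nu_{j,\alpha}(P)$ is at least the sum of the corresponding counts of the one or two parts of a child that make up $P$.

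Consequently, $\nu_{j,\alpha}(P)$ is at least the number of positions in $P$ whose $j$-unit has chosen $\alpha$.

The *site* of a $j$-unit $U$ is the node that it holds if $j\le K$, and is $x_{j-K,0}(U)$ otherwise. Informally, scale $j$ regards all the nodes of a unit as lying at its site, and then moves them to the list point that the unit has chosen.

**Costs.** The cost of a labeling is the sum of the following terms. In (c), (d), and (e), we omit the subscript $j$ and the argument $I$ from points and counts.

**(a)** For each $j$-unit $U$, with site $z$ and chosen index $\alpha$:
$$2(b_j+\bar b_j)\,|U|\,d(z,x_{j,\alpha}(U)).$$

**(b)** For each $j$ and each $I$ of height in $[s_j,t_j)$, with parent $I'$:
$$2(b_j+\bar b_j)\,|I|\sum_\alpha d(x_{j,\alpha}(I),x_{j,\alpha}(I')).$$

**(c)** For each $j$-piece:
$$2\bar b_j\sum_P\sum_\alpha\nu_\alpha(P)\,d(x_\alpha,x_0).$$

**(d)** For each $j$-piece:
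$$\frac{b_j}{m_j}\sum_{(P,P')}\sum_{\alpha,\beta}\nu_\alpha(P)\,\nu_\beta(P')\,d(x_\alpha,x_\beta).$$
The sum is over the *close* ordered pairs of its parts, i.e., those for which $i+r\in P'$ (modulo $n$) for some $i\in P$ and some $1\le r\le m_j$.

**(e)** For each $j$-piece with $t_j<h^*$:
$$b_j\sum_{P}\sum_\alpha\nu_\alpha(P)\,d(x_\alpha,\varphi)+b_j\sum_{P'}\sum_\alpha\nu_\alpha(P')\,d(x_\alpha,\lambda).$$
Here $P$ ranges over the parts that meet the first $m_j$ positions of the piece, and $P'$ over those that meet the last $m_j$.

**(f)** For each $I$ of height $h\ge2$, with children $I_1$ and $I_2$:
$$w_h\big[d(\varphi(I),\varphi(I_1))+d(\lambda(I_1),\varphi(I_2))+d(\lambda(I_2),\lambda(I))\big],\qquad w_h=\sum_{j:\,t_j<h}b_jm_j .$$
For the root we add $w_{h^*}d(\lambda(I),\varphi(I))$.

### 3.2. The Relationship between the Two Problems

**Lemma 4.** *The cost of any labeling of a tour $\tau$ is at least $F'(\tau)$.*

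*Proof.* For a position $i$, let $z_j(i)$ be the site of its $j$-unit, and let $\alpha$ be the index chosen by that unit. Let $y_j(i)$ be the point $x_{j,\alpha}$ of its $j$-piece. Then

$$b_jG_j\le2b_j\sum_id(v_i,y_j(i))+\frac{b_j}{m_j}\sum_i\sum_{r=1}^{m_j}d(y_j(i),y_j(i+r)).\tag{5}$$

Bound $d(v_i,y_j(i))$ along the chain

$$v_i=z_k(i),\ y_k(i),\ z_{k+K}(i),\ y_{k+K}(i),\ \dots,\ z_j(i),\ y_j(i),$$

where $1\le k\le K$ and $k\equiv j$ modulo $K$. Summed over $j$, the first terms on the right of (5) are then at most

$$\sum_j\sum_i\big[2(b_j+\bar b_j)\,d(z_j(i),y_j(i))+2\bar b_j\,d(y_j(i),z_{j+K}(i))\big].$$

The first summand is paid for by (a) and (b). The second, which is absent if $j+K>J$, is paid for by (c).

In the last sum of (5), the pairs lying in one $j$-piece are paid for by (d). Any other pair has $i$ among the last $m_j$ positions of a piece $I$, and $i+r$ among the first $m_j$ positions of the cyclically next piece $I^+$. Bound its distance by

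$$d(y_j(i),\lambda(I))+d(\lambda(I),\varphi(I^+))+d(\varphi(I^+),y_j(i+r)).$$

A position belongs to at most $m_j$ pairs that cross a given boundary, so the outer terms are paid for by (e).

The middle term receives weight at most $b_jm_j$. Bound it along the chain that goes up through the points $\lambda$ of the intervals ending at this boundary, and then down through the points $\varphi$ of the intervals starting there. Each link occurs in (f), with a coefficient that includes $b_jm_j$. For a fixed $j$, different boundaries use different links. ∎

For the converse, we also need to control the effect of moving the points of the labels. Let $p(I)$ be the first node of $I$ in the tour, and let $I'$ be the parent of $I$, with $I'=I$ for the root. For each point entry $x$ of a label, let $\omega(x)$ be the sum of the coefficients of the distances in (a)–(f) in which that entry occurs. The *sensitivity* of the labeling is

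$$S=\sum_I\ \sum_{x\text{ in the label of }I}\omega(x)\Big[d(x,p(I))+d(p(I),p(I'))+\frac\Delta n\Big].$$

**Lemma 5.** *Let $\tau$ be any tour, and choose its starting node uniformly at random. Each resulting sequence can be labeled in such a way that the expected cost is at most $(1+O(\varepsilon))F'(\tau)$ and $E[S]\le C(\log n)F'(\tau)$.*

*Proof.* The quantities $A_r$, $G_j$, and $F'$ do not depend on the starting node. For fixed positions $i$ and $i+r$, we have

$$E[d(v_i,v_{i+r})]=A_r/n.\tag{6}$$

*The labels.* Let $\varphi(I)$ and $\lambda(I)$ be the first and last nodes of $I$. The point $x_{j,0}$ of a $j$-piece will be its first node. Hence $z_j(i)$ is always the first node of the $j$-unit of $i$.

Fix $j$ and a $j$-piece $I$ with first node $c$. We omit the subscript $j$ from $m$, $z$, and $y$. Put

$$\theta=\varepsilon^3,\qquad\rho=\frac1{|I|}\sum_{i\in I}d(z(i),c).$$

The list of $I$ consists of $x_{j,0}=c$ and a $\theta\rho$-net of the ball of radius $\rho/\theta$ about $c$, padded with copies of $c$. (If $\rho=0$, all entries are $c$.) A constant $\ell$ suffices. Give the same list to all descendants of $I$ at which $j$ is active. All the terms (b) then vanish.

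A unit whose site is in the ball chooses a nearest net point. Every other unit chooses the index 0, and its positions are called *far*. Let $\chi(i)$ be the indicator that $i$ is far. By Markov's inequality, $\sum_{i\in I}\chi(i)\le\theta|I|$. Finally, take all counts as small as the rules allow.

Write $e(i)=d(z(i),y(i))$. Treating far positions and other positions separately, the triangle inequality gives, for every point $u$,

$$e(i)+d(y(i),u)\le d(z(i),u)+2\theta\rho+2\chi(i)\,d(c,u).\tag{7}$$

Positions in a common $j$-piece are less than $2m/\varepsilon$ apart. By (6) and Lemma 1, the quantities

$$\sum_I|I|\rho\qquad\text{and}\qquad\sum_I|I|\,d(c,\lambda(I)),\tag{8}$$

summed over the $j$-pieces, have expectation at most $6G_j/\varepsilon$. Similarly, $D_j=E[\sum_id(v_i,z(i))]$ is at most $6G_{j-K}/\varepsilon$ if $j>K$, and is zero otherwise. By (4),

$$\sum_jb_jD_j=O(\varepsilon)F'.\tag{9}$$

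We first bound the cost as if each count were the exact number of positions concerned.

*Terms with coefficient $\bar b_j$.* By (7) with $u=c$, these terms in (a) and (c) total $O(\bar b_j)|I|\rho$ on a piece. By (8) and (4), their expected sum over all pieces and scales is $O(\varepsilon)F'$.

*Pairs inside a piece.* The rest of (a) is $2b_j\sum_ie(i)$. Distribute it by giving $(b_j/m)(e(i)+e(i+r))$ to each pair $(i,i+r)$ with $1\le r\le m$.

Call an ordered pair of positions of $I$ *counted* if their parts are close. Every pair $(i,i+r)$ inside $I$ with $1\le r\le m$ is counted. The other counted pairs involve at most $4\varepsilon m$ further values of $r$, all with $|r|\le2m$. Applying (7) twice gives

$$e(i)+d(y(i),y(i'))+e(i')\le d(z(i),z(i'))+4\theta\rho+2\chi(i)\,d(c,y(i'))+2\chi(i')\,d(c,z(i)).$$

Sum over the counted pairs and divide by $m$. There are at most $2m|I|$ such pairs, and $\sum_{i'}d(c,y(i'))\le2|I|\rho$. Hence the last three terms contribute at most

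$$8\theta|I|\rho+6\theta|I|^2\rho/m=O(\theta/\varepsilon)\,|I|\rho .$$

Over all $j$-pieces, this has expectation $O(\varepsilon)G_j$.

In the first term, replace $z(i)$ and $z(i')$ by $v_i$ and $v_{i'}$. By Lemma 1, this term contributes at most $(1+24\varepsilon)G_j+4D_j$ in expectation. Thus (d), together with the share of (a) given to pairs inside pieces, costs at most $b_j[(1+O(\varepsilon))G_j+4D_j]$ in expectation.

*Pairs across a boundary.* These exist only if $t_j<h^*$, and there are then at most $2\varepsilon n/m$ pieces. At the last end of a piece, (e) and the remaining share of (a) cost at most

$$b_j\sum_i\big[e(i)+d(y(i),\lambda(I))\big],$$

where $i$ ranges over at most the last $2m$ positions. Apply (7) with $u=\lambda(I)$, and replace $z(i)$ by $v_i$. For each such $i$, we have $E[d(v_i,\lambda(I))]\le6G_j/n$. Using (8), the expected total over the pieces is at most $b_j[O(\varepsilon)G_j+D_j]$. The first ends are treated in the same way.

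In (f), the only nonzero links join consecutive nodes of the tour. Scale $j$ contributes $b_jm$ for each boundary between $j$-pieces. Its expected contribution is therefore at most $2\varepsilon b_jA_1\le6\varepsilon b_jG_j$.

By (9), these bounds sum to $(1+O(\varepsilon))F'$.

*Rounding of the counts.* By induction on $h$, a count at height $h$ exceeds its exact value by at most $(h+1)2^h/Z$. In particular, it stays in the permitted range. All list points lie within $\rho/\theta$ of $c$. Hence rounding increases the terms (c), (d), and (e) of a piece by at most

$$C\,\frac{h^*+1}Z\,(b_j+\bar b_j)\,|I|\,\big[\rho+d(c,\lambda(I))\big].$$

By (8) and (4), the expected total is at most $\varepsilon F'$ when $Z/(h^*+1)$ is a large enough constant.

*Sensitivity.* Fix a height $h$, and let $I$ now denote an interval of that height.

A point in the $j$-list of $I$ has $\omega\le C(b_j+\bar b_j)|I|$. This includes its possible use as the site of a $(j+K)$-unit. Its distance to $p(I)$ is at most $\rho/\theta+d(c,p(I))$, where $\rho$ and $c$ belong to the $j$-piece containing $I$. The positions of $c$ and $p(I')$ are less than $2m_j/\varepsilon$ from that of $p(I)$. By (6), (8), Lemma 1, and $\Delta\le3G_j$, the $j$-lists at height $h$ contribute at most $C(b_j+\bar b_j)G_j$ to $E[S]$.

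The points $\varphi(I)$ and $\lambda(I)$ have $\omega\le C\sum_j b_jm_j$, where the sum is over the scales with $t_j\le h$ and $t_j<h^*$. For each of these scales, the bracket in the definition of $S$ has expectation $O(2^h/m_j)G_j/n$, by (6) and Lemma 1. There are at most $2n/2^h$ intervals of height $h$, so these points contribute at most $CF'$.

Summing over the heights and using (4) completes the proof. ∎

### 3.3. Solving the Auxiliary Problem

We use the following result of Fakcharoenphol, Rao, and Talwar [11]. For any metric on $n$ points, one can sample in polynomial time a laminar family of *clusters*, containing $V$ and all singletons, such that the smallest cluster containing $u$ and $v$ has expected diameter $O(\log n)\,d(u,v)$. (Nodes at distance zero are first grouped together.)

**Lemma 6.** *For $0<\eta<1/2$, there is a randomized algorithm that returns a labeling in time $\exp(((\log n)/\eta)^C)$ and has the following guarantee. If some labeling has cost $\Gamma$ and sensitivity $S$, then the expected cost of the output is at most $\Gamma+O(\eta\log n)S$.*

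*Proof.* Sample the clusters. For each $s=\Delta2^{-i}$ in $[\eta\Delta/n,\Delta]$, compute an $s$-net $X_s$ of $V$. The *landmarks* of a cluster $Y$ are the points of

$$\Lambda(Y)=\bigcup_s\{x\in X_s:\ d(x,u)\le2s/\eta\ \text{ for all }u\in Y\}.$$

There are at most $((\log n)/\eta)^C$ landmarks in $\Lambda(Y)$, and hence at most $((\log n)/\eta)^C$ labels whose points all belong to it. Note that $Y\subseteq Y'$ implies $\Lambda(Y')\subseteq\Lambda(Y)$.

Given a labeling, let $Y_I$ be the smallest cluster containing $p(I)$ and $p(I')$. The labeling *conforms* if, for every $I$, all points of the label of $I$ belong to $\Lambda(Y_I)$.

*Any labeling can be made to conform.* For a point $x$ of the label of $I$, let $R=\max_{u\in Y_I}d(x,u)$. Take the smallest available $s\ge\eta R$, and replace $x$ by a nearest point of $X_s$. The new point is within $s+R\le2s/\eta$ of every $u\in Y_I$, so it is a landmark. The displacement is at most

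$$s\le2\eta\big[d(x,p(I))+\operatorname{diam}Y_I+\Delta/n\big].$$

The rules involve only tags, so they still hold. The cost rises by at most the sum of the displacements, weighted by $\omega$. In expectation this is $O(\eta\log n)S$.

It remains to find a labeling that is at least as cheap as every conforming one.

*Tiles.* A *tile* is a label together with labels for its children, of the proper shapes and obeying the rules. A leaf tile has a node of $V$ in place of the children's labels. Every term in (a)–(f) belongs to one tile, if we assign (b) to the parent. Its coefficient depends only on the shapes and tags in that tile. Each tile therefore has a cost of its own.

A tile *supplies* its own label, unless it is a root tile, and *demands* the labels of its children. Suppose that a multiset of tiles has exactly one leaf tile for each node, and that supply equals demand for every label. Match supplies with demands arbitrarily. Heights increase from child to parent, so the tiles form complete trees. Each tree has $n$ leaves, so there is exactly one. It is a labeling, and its cost is the total cost of the tiles.

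*The dynamic program.* For each cluster $Y$, we compute a table indexed by net supply vectors with entries in $[-n,n]$. Each entry stores a multiset of tiles that has this net supply and whose leaf tiles hold exactly the nodes of $Y$.

- For $Y=\{v\}$, enumerate the multisets of at most $n(h^*+1)$ tiles whose label points lie in $\Lambda(Y)$ and whose only leaf tile holds $v$. Keep the cheapest multiset for each vector.
- For a larger $Y$, consider its maximal proper subclusters. From each of their tables, retain the vectors supported on labels with all points in $\Lambda(Y)$. Combine the tables one at a time by adding vectors and costs, again keeping the cheapest multiset for each vector.

The output is assembled from the zero vector of the table of $V$. The number of vectors and the number of enumerated multisets are both at most $\exp(((\log n)/\eta)^C)$.

Now take a conforming labeling, and place the tile of each interval $I$ at the node $p(I)$. All label points of a tile placed at $v$ belong to $\Lambda(\{v\})$, and the only leaf tile placed at $v$ holds $v$.

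Let $Y_1$ be a maximal proper subcluster of $Y$. The label of $I$ contributes to the net supply of the tiles placed in $Y_1$ only if exactly one of $p(I)$ and $p(I')$ lies in $Y_1$. In that case $Y_I\supseteq Y$, so the points of this label belong to $\Lambda(Y)$. All partial sums have entries in $[-n,n]$, since there are at most $n$ intervals of each height. Thus the vectors of this labeling are never discarded, and the output costs no more than it does. ∎

We can now state the main result.

**Theorem 1.** *Fix $\varepsilon>0$ and $\kappa$. Given $n$ nodes in a metric of doubling dimension at most $\kappa$, and weights $g_1\ge\dots\ge g_{n-1}\ge0$, a randomized algorithm finds in time $\exp((\log n)^{C(\varepsilon,\kappa)})$ a tour $\tau$ such that, with probability at least $1/2$,*

$$F_g(\tau)\le(1+\varepsilon)\min_{\tau'}F_g(\tau').$$

*In particular, this guarantee holds for the PTSP under any node invariant law given in the input.*

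*Proof.* Compute $F'$ by Lemma 3, and let $\tau^*$ minimize $F_g$. Apply Lemma 6 with $\eta=\varepsilon/(C\log^2n)$, for a large constant $C$. By Lemma 5, some rotation of $\tau^*$ has a labeling with

$$\Gamma+O(\eta\log n)S\le(1+O(\varepsilon))F'(\tau^*).$$

By Lemmas 4 and 3, the output $\tau$ then satisfies $E[F_g(\tau)]\le(1+O(\varepsilon))F_g(\tau^*)$. Apply Markov's inequality to the nonnegative variable $F_g(\tau)-F_g(\tau^*)$, and rescale $\varepsilon$. The last assertion follows from (1). ∎

**Remarks.**

1. Since $F_g$ can be evaluated exactly, $k$ repetitions reduce the probability of failure to $2^{-k}$.
2. The weights $g_r=1$ for $r\le k$ and $g_r=0$ for $r>k$ give the symmetric version of the hop problem of [8]. Theorem 1 covers it with $k$ in the input.

### 3.4. Generalizations

In this subsection, $\varepsilon$ and the doubling dimension remain fixed, and all algorithms are randomized.

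We first allow the *black* nodes of [13, 14], which never fail. Let $n$ now be the number of the other (*white*) nodes, and let $W$ be the number of white nodes present.

**Theorem 2.** *Suppose that the law of the white nodes is node invariant and that $\Pr(W\le1)=0$. With any number of black nodes, a $(1+\varepsilon)$-optimal tour can be found in time quasi-polynomial in the total number of nodes.*

*Proof.* Define $g_r$ by (1) for $r<n$, and put $g_r=0$ for $r\ge n$. Replace each black node by $M=\lceil n^4/\varepsilon\rceil$ copies at the same location.

Since $W\ge2$, the probability that a given white node is present while $s$ given others are absent is $\beta_s=\sum_{r>s}g_r$. The probability that $t$ given white nodes are absent is $\sum_{s\ge t}\beta_s$. If each black node appears as a single run of at least $n$ copies, these are exactly the total weights that $F_g$ gives to the corresponding white–black and black–black arcs. So $F_g$ equals the expected length on such sequences.

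Apply Theorem 1 to obtain an order of the white nodes and the copies, of value $F$. It suffices to bring this order to the above form at a small cost.

Put $D(i)=\sum_{|s|<n}d(v_i,v_{i+s})$. Then $\sum_iD(i)\le n^2A_1\le n^2F/g_1$. For each black node, select its copy with the smallest $D(i)$, and expand that copy into a run of $n$ copies. Pairs outside the new runs gain no weight. Pairs with an end in the run made from position $i$ cost at most $n^2g_1D(i)$. The total increase is thus at most $n^4F/M\le\varepsilon F$.

Now delete the other copies one at a time. Suppose that $u_s$ is $s$ places before a deleted copy $x$, and that $u'_t$ is $t$ places after it. The pair $(u_s,u'_t)$ gains weight $g_{s+t-1}-g_{s+t}\ge0$. By the triangle inequality, the total gain is at most

$$\sum_sg_s\,d(u_s,x)+\sum_tg_t\,d(x,u'_t),$$

which is the cost of the pairs removed with $x$. Hence no deletion increases $F_g$. Rescaling $\varepsilon$ gives the result. ∎

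Nodes can also have unequal probabilities of presence. Suppose that node $v$ has $k_v\ge1$ customers, that the law of the set of active customers is invariant under permutations of all customers, and that a node is present when it has an active customer. For example, given a common random factor $\Theta\ge0$, the nodes may be present independently with probabilities $1-e^{-\Theta k_v}$.

**Theorem 3.** *In this model, given the distribution of the number of active customers, a $(1+\varepsilon)$-optimal tour can be found in time quasi-polynomial in $\sum_vk_v$.*

*Proof.* Apply Theorem 1 to the customers. Then, for each node $v$ in turn, gather its customers at the position of one of them. We claim that a uniformly random choice of this position does not increase the expected length.

Condition on the active customers of the other nodes and on the number of active customers of $v$. If this number is zero, nothing changes. Otherwise, skipping all but a random one of these customers cannot lengthen the route, and the position of the remaining one is uniform. This proves the claim.

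We can therefore evaluate all $k_v$ choices and keep the best. Customers gathered earlier remain consecutive. ∎

Finally, the law need not be known. Return to the setting of Section 2.2, and put $L_k(\tau)=E[L_\tau\mid W=k]$.

**Theorem 4.** *Given $R_2,\dots,R_n>0$, one can find in quasi-polynomial time a distribution on tours that minimizes $\max_kE[L_k(\tau)]/R_k$, over all distributions on tours, to within a factor $1+\varepsilon$.*

*Proof.* We use multiplicative weights [2]. Let $\Gamma^*$ be the optimal value, and put $U=n\Delta/\min_kR_k$. Every tour has $\Delta/n^2\le L_k\le n\Delta$. Hence $L_k/R_k\le U$ and $\Gamma^*\ge U/n^3$.

Start with weights $y_k=1$. In each round, use Theorem 1, with repetitions, to find a tour satisfying

$$\sum_k y_k\frac{L_k(\tau)}{R_k}\le(1+\varepsilon)\,\Gamma^*\sum_k y_k .$$

Then multiply each $y_k$ by $1+\varepsilon L_k(\tau)/(UR_k)$. After $T$ rounds, let $\bar L_k$ be the average of $L_k$ over the tours found. For every $k$,

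$$(1+\varepsilon)^{T\bar L_k/(UR_k)}\le y_k\le n\exp\big(T\varepsilon(1+\varepsilon)\Gamma^*/U\big).$$

With $T=\lceil n^3\varepsilon^{-2}\ln n\rceil$, this gives $\bar L_k/R_k\le(1+O(\varepsilon))\Gamma^*$. Return the uniform distribution on these tours, and rescale $\varepsilon$. ∎

If $R_k=\min_\tau L_k(\tau)$, the objective in Theorem 4 is the worst ratio, over all node invariant laws, between the expected length of the randomized tour and the optimum for that law. Theorem 1 approximates these $R_k$, so the best such ratio can be approached to within $1+\varepsilon$.

## 4. CONCLUSION AND DISCUSSION

In metrics of fixed doubling dimension, the node invariant PTSP can be approximated arbitrarily well in randomized quasi-polynomial time, whatever the distribution of the number of failures. For each fixed doubling dimension, the problem is therefore not APX-hard unless NP has randomized quasi-polynomial algorithms.

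The law entered the proof of Theorem 1 only through the monotonicity of the weights in (1). The geometry was used to approximate distances by signed sums of squares, to summarize a piece by a bounded number of points, and to bound the number of landmarks of a cluster. Lemmas 2 and 6 do not use the monotonicity of the weights, and may be of use for other a priori problems.

Three limitations remain. The running time is not polynomial, and its exponent grows quickly with $1/\varepsilon$, so the scheme is not a practical procedure. Theorem 2 excludes laws under which fewer than two white nodes may be present. Theorem 4 concerns randomized tours, and we do not know how to approximate the best single tour for an unknown law. Of these, the existence of a polynomial time scheme for all node invariant laws seems the most interesting question.

## REFERENCES

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45** (1998) 753–782.

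[2] S. Arora, E. Hazan, and S. Kale, The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **8** (2012) 121–164.

[3] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111** (1983) 429–448.

[4] Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer, The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme. *SIAM J. Comput.* **45** (2016) 1563–1581.

[5] B. Behsaz, Z. Friggstad, M. Salavatipour, and R. Sivakumar, Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. *Algorithmica* **81** (2019) 1006–1030.

[6] D. Bertsimas, P. Jaillet, and A. Odoni, A priori optimization. *Operations Res.* **38** (1990) 1019–1033.

[7] J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen, Improved guarantees for the a priori TSP. *Proc. ISAAC* (2023).

[8] M. Christalla, L. Puhlmann, and V. Traub, Approximating asymmetric a priori TSP beyond the adaptivity gap. arXiv:2510.17595 (2025).

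[9] A. Das and C. Mathieu, A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica* **73** (2015) 115–142.

[10] M. van Ee, L. van Iersel, T. Janssen, and R. Sitters, A priori TSP in the scenario model. *Discrete Appl. Math.* **250** (2018) 331–341.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69** (2004) 485–497.

[12] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski, Stochastic analyses for online combinatorial optimization problems. *Proc. SODA* (2008).

[13] P. Jaillet, A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Res.* **36** (1988) 929–936.

[14] P. Jaillet, Shortest path problems with node failures. *Networks* **22** (1992) 589–605.

[15] J. Mitchell, Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM J. Comput.* **28** (1999) 1298–1309.

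[16] C. Papadimitriou and M. Yannakakis, The traveling salesman problem with distances one and two. *Math. Operations Res.* **18** (1993) 1–11.

[17] F. Schalekamp and D. Shmoys, Algorithms for the universal and a priori TSP. *Operations Res. Lett.* **36** (2008) 1–3.

[18] D. Shmoys and K. Talwar, A constant approximation algorithm for the a priori traveling salesman problem. *Proc. IPCO* (2008).

[19] D. Spielman and S.-H. Teng, Spectral sparsification of graphs. *SIAM J. Comput.* **40** (2011) 981–1025.

[20] K. Talwar, Bypassing the embedding: Algorithms for low dimensional metrics. *Proc. STOC* (2004).
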